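\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\gph{\mbox{\rm gph}\,}
\def\dom{\mbox{\rm dom}\,}
\def\h{\hfill$\square$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf LIPSCHITZ CRITERIA FOR SET-VALUED MAPPINGS AND NONSMOOTH FUNCTIONS VIA FERMAT'S RULE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} We give a short proof of Mordukhovich's coderivative criterion for the Aubin property in finite dimensions. Beyond the definitions, it uses only compactness and Fermat's rule for a differentiable function. When the Aubin property fails, we minimize an explicit function over the graph. The failure itself keeps the minimizer away from the points where this function is nonsmooth, so the required normal is a limit of ordinary gradients. The same tools give the singular subdifferential criterion for Lipschitz continuity and the formula for the exact Lipschitzian bound. An application to minimal time functions is included.\\[1ex]
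{\bf Key words.} Aubin property, coderivative criterion, singular subdifferential, Fermat's rule, minimal time function\\[1ex]
{\bf AMS subject classifications.} 49J53, 49J52, 90C31}

\section{Introduction and Preliminaries}

Many stability questions in optimization ask whether a solution set moves in a Lipschitzian way when the data change. The standard local form of this behavior is due to Aubin \cite{a}. Its role in sensitivity analysis and nonsmooth calculus is described in the books \cite{dr,m18,rw}.

Consider a mapping $\F:\R^m\tto\R^n$ and a point $(\ox,\oy)$ of its graph $\gph\F:=\{(x,y)\;|\;y\in\F(x)\}$. One says that $\F$ has the \emph{Aubin property}, or is \emph{Lipschitz-like}, around $(\ox,\oy)$ with constant $\ell\geq0$ if, for some neighborhoods $V$ of $\ox$ and $W$ of $\oy$,
\begin{equation}\label{aubin}
\F(a)\cap W\subseteq\F(c)+\ell\|a-c\|\B\quad\mbox{for all }a,c\in V.
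\end{equation}
Rockafellar \cite{r85} found a sufficient condition for this property in terms of Clarke normals to the graph. Mordukhovich \cite{m92,m93} obtained a characterization by working with limiting normals, whose definition we now recall.

For $z\in\Omega\subseteq\R^n$, the \emph{Fr\'echet normal cone} $\widehat N(z;\Omega)$ consists of all $v$ such that
\begin{equation*}
\la v,z'-z\ra\leq{\rm o}(\|z'-z\|)\quad\mbox{for }z'\in\Omega.
\end{equation*}
The \emph{limiting normal cone} $N(z;\Omega)$ consists of all limits of sequences $v_k\in\widehat N(z_k;\Omega)$ with $z_k\in\Omega$ and $z_k\to z$. The \emph{coderivative} of $\F$ at $(\ox,\oy)$ is
\begin{equation*}
D^*\F(\ox,\oy)(v):=\{u\in\R^m\;|\;(u,-v)\in N((\ox,\oy);\gph\F)\}.
\end{equation*}
For $\psi:\R^n\to(-\infty,\infty]$ and $x\in\dom\psi:=\{x\;|\;\psi(x)<\infty\}$, the \emph{Fr\'echet subdifferential} $\widehat\partial\psi(x)$ consists of all $v$ such that
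\begin{equation*}
\la v,x'-x\ra\leq\psi(x')-\psi(x)+{\rm o}(\|x'-x\|).
\end{equation*}
The \emph{singular subdifferential} $\partial^\infty\psi(\ox)$ consists of all limits of sequences $\lambda_kv_k$ with $0\leq\lambda_k\to0$, $v_k\in\widehat\partial\psi(x_k)$, $x_k\to\ox$, and $\psi(x_k)\to\psi(\ox)$. We call $\psi$ \emph{Lipschitz continuous around} $\ox$ if it is finite and Lipschitz on a neighborhood of $\ox$.

The following two criteria of Mordukhovich are the subject of this paper.

\begin{Theorem}\label{main}{\rm(\cite[Theorem 5.4]{m92})} Suppose that the graph of $\F:\R^m\tto\R^n$ is locally closed around $(\ox,\oy)\in\gph\F$. The Aubin property of $\F$ around $(\ox,\oy)$ is equivalent to
$$D^*\F(\ox,\oy)(0)=\{0\}.$$
\end{Theorem}

\begin{Theorem}\label{mainf}{\rm(\cite[Theorem 2.1]{m88})} Suppose that $\psi:\R^n\to(-\infty,\infty]$ is lower semicontinuous on a neighborhood of $\ox\in\dom\psi$. Lipschitz continuity of $\psi$ around $\ox$ is equivalent to
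$$\partial^\infty\psi(\ox)=\{0\}.$$
\end{Theorem}

The difficult half of Theorem \ref{main} is the sufficiency of the coderivative condition, and there are three familiar routes to it. The first, taken in \cite{m92} and \cite[Theorem 9.40]{rw}, studies the distance function $d(y;\F(x))$. Nam and Lafferriere \cite[Theorem 2.5]{nl} shortened this route by deriving the two criteria from each other. Their proof of Theorem \ref{main} estimates the singular subgradients of the distance function. It takes as inputs Theorem \ref{mainf} and Rockafellar's theorem \cite{r85} relating that function to the Aubin property. The second route, in \cite[Chapter 4]{dr}, establishes a graphical derivative criterion and then a duality formula between graphical derivatives and coderivatives.

The third route is the closest to ours; see \cite{m93}, \cite[Theorem 3.3]{m18}, and the survey \cite{i}. It is usually presented for the covering property or for metric regularity, which are then related to the Aubin property of the inverse mapping. Assuming that the property fails, one minimizes over the graph a residual perturbed by a norm, as in Ekeland's variational principle. The perturbation may be nonsmooth at the minimizer, so a normal is extracted by means of a subdifferential sum rule or the extremal principle.

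We keep the idea of minimizing a perturbed residual, but choose a quadratic perturbation, scaled so that the whole objective is differentiable at the minimizer. The sufficiency proof then consists of one minimization and one gradient computation (Proposition \ref{suff}). It needs no variational principle, nonsmooth sum rule, distance function, or passage to an equivalent property, and it does not use Theorem \ref{mainf}. Replacing a norm by a power of a norm is a known device, familiar from the smooth variational principle of Borwein and Preiss \cite{bp}. It is also known that in finite dimensions such principles reduce to the existence of minimizers; see Hiriart-Urruty \cite{hu}. Our contribution is the choice (\ref{g}) and the resulting proof from the definitions.

Section 2 proves both criteria and the exact bound formula. Section 3 applies them to the minimal time function studied in \cite{nl}.

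In what follows, $\R^m$ and $\R^n$ carry the Euclidean norm and their product carries the sum norm. We write $\B(x;r)$ for the closed ball of radius $r$ about $x$, and $\B:=\B(0;1)$. By \emph{Fermat's rule} we mean the following two facts about a function $g$ that is differentiable at $z$:
\begin{align}
z\mbox{ is a local minimizer of }g\mbox{ on }\Omega\ &\Rightarrow\ -\nabla g(z)\in\widehat N(z;\Omega),\label{f1}\\
z\in\dom\psi\mbox{ is a local minimizer of }\psi+g\ &\Rightarrow\ -\nabla g(z)\in\widehat\partial\psi(z).\label{f2}
\end{align}
Both follow by inserting $g(z')=g(z)+\la\nabla g(z),z'-z\ra+{\rm o}(\|z'-z\|)$ into the inequality that expresses minimality.

\section{Lipschitz Properties via Fermat's Rule}

We begin with the easy half of Theorem \ref{main}, for which the argument is standard.

\begin{Proposition}\label{nec} If $\F:\R^m\tto\R^n$ has the Aubin property around $(\ox,\oy)\in\gph\F$ with constant $\ell$, then
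\begin{equation*}
\|u\|\leq\ell\|v\|\quad\mbox{for all }(u,v)\in N((\ox,\oy);\gph\F).
\end{equation*}
\end{Proposition}
{\bf Proof.} Take $V$ and $W$ in (\ref{aubin}) open. Let $(u,v)$ be a Fr\'echet normal to $\gph\F$ at a point $(x,y)\in V\times W$ of the graph. For small $t>0$, there is $y_t\in\F(x+tu)$ with $\|y_t-y\|\leq\ell t\|u\|$. Hence
\begin{equation*}
t\|u\|^2-\ell t\|u\|\,\|v\|\leq\la u,tu\ra+\la v,y_t-y\ra\leq{\rm o}(t).
\end{equation*}
Dividing by $t$ and letting $t\downarrow0$ gives $\|u\|\leq\ell\|v\|$. This inequality passes to limiting normals. \h\medskip

The next proposition contains the whole of the sufficiency proof.

\begin{Proposition}\label{suff} Suppose that the graph of $\F:\R^m\tto\R^n$ is locally closed around $(\ox,\oy)\in\gph\F$. If $\F$ does not have the Aubin property around $(\ox,\oy)$, then $D^*\F(\ox,\oy)(0)$ contains a unit vector.
\end{Proposition}
{\bf Proof.} For each integer $k\geq1$, condition (\ref{aubin}) fails for $\ell=k$, $V=\B(\ox;k^{-2})$, and $W=\B(\oy;k^{-2})$. So there are $a_k,c_k\in\B(\ox;k^{-2})$ and $b_k\in\F(a_k)\cap\B(\oy;k^{-2})$ such that
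\begin{equation}\label{gap}
\F(c_k)\cap\B(b_k;kr_k)=\emptyset,\quad\mbox{where }r_k:=\|a_k-c_k\|.
\end{equation}
Here $r_k>0$, because $b_k\in\F(a_k)\setminus\F(c_k)$, and $kr_k\leq2/k$.

Fix a closed ball $U$ about $(\ox,\oy)$ such that $K:=U\cap\gph\F$ is compact. For large $k$ we have $(a_k,b_k)\in K$. Let $(x_k,y_k)$ minimize over $K$ the function
\begin{equation}\label{g}
g_k(x,y):=\|x-c_k\|+\frac{\|y-b_k\|^2}{k^2r_k}.
\end{equation}
From $g_k(x_k,y_k)\leq g_k(a_k,b_k)=r_k$ we get
\begin{equation*}
\|x_k-c_k\|\leq r_k\quad\mbox{and}\quad\|y_k-b_k\|\leq kr_k.
\end{equation*}
Thus $(x_k,y_k)\to(\ox,\oy)$. For large $k$ this point is therefore interior to $U$, and it is a local minimizer of $g_k$ on $\gph\F$. Moreover, $y_k\in\F(x_k)\cap\B(b_k;kr_k)$, so (\ref{gap}) forces $x_k\neq c_k$. Hence $g_k$ is differentiable at $(x_k,y_k)$, and (\ref{f1}) gives
\begin{equation*}
(u_k,v_k):=\left(\frac{c_k-x_k}{\|c_k-x_k\|},\ \frac{2(b_k-y_k)}{k^2r_k}\right)\in\widehat N((x_k,y_k);\gph\F).
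\end{equation*}
Since $\|u_k\|=1$ and $\|v_k\|\leq2/k$, a subsequence converges to some $(u,0)\in N((\ox,\oy);\gph\F)$ with $\|u\|=1$. \h\medskip

Geometrically, the set $\{g_k\leq r_k\}$ is a thin lens that meets the graph at $(a_k,b_k)$. The points of the lens where $g_k$ is not differentiable form the disk $\{c_k\}\times\B(b_k;kr_k)$. By (\ref{gap}), this is exactly the disk that the graph is known to miss.

We turn to functions. Here we use the classical comparison with a cone, known from the theory of viscosity solutions. A version for continuous functions can be found in \cite[Proposition 2.4]{ri}.

\begin{Proposition}\label{necf} If $\psi:\R^n\to(-\infty,\infty]$ is Lipschitz continuous around $\ox$, then $\partial^\infty\psi(\ox)=\{0\}$.
\end{Proposition}
{\bf Proof.} Let $\psi$ have Lipschitz constant $\ell$ on a closed ball $K$ about $\ox$. If $x$ is interior to $K$ and $v\in\widehat\partial\psi(x)$, then testing at $x+tv$ gives $t\|v\|^2\leq\ell t\|v\|+{\rm o}(t)$ as $t\downarrow0$. So $\|v\|\leq\ell$, and consequently $\partial^\infty\psi(\ox)\subseteq\{0\}$.

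To see that $0$ belongs to this set, let $x_k$ minimize $\psi+k\|\cdot-\ox\|^2$ over $K$. Comparison with $\ox$ gives $\|x_k-\ox\|\leq\ell/k$, so $x_k\to\ox$ and $\psi(x_k)\to\psi(\ox)$. By (\ref{f2}), $v_k:=2k(\ox-x_k)\in\widehat\partial\psi(x_k)$ for large $k$, and $v_k/k\to0$. \h

\begin{Proposition}\label{sufff} Suppose that $\psi:\R^n\to(-\infty,\infty]$ is lower semicontinuous on a neighborhood of $\ox\in\dom\psi$. If $\psi$ is not Lipschitz continuous around $\ox$, then $\partial^\infty\psi(\ox)$ contains a unit vector.
\end{Proposition}
{\bf Proof.} For each $k\geq1$ there are $a_k,c_k\in\B(\ox;k^{-2})$ with
\begin{equation}\label{gapf}
\psi(a_k)+k\|a_k-c_k\|<\psi(c_k).
\end{equation}
Otherwise $\psi(c)\leq\psi(a)+k\|a-c\|$ for all $a,c$ in this ball, which would make $\psi$ finite (take $a=\ox$) and Lipschitz there.

Fix a closed ball $K$ about $\ox$ on which $\psi$ is lower semicontinuous, and hence bounded below. Let $x_k$ minimize $\psi+k\|\cdot-c_k\|$ over $K$. For large $k$ we have $a_k\in K$, so (\ref{gapf}) forces $x_k\neq c_k$. Comparison with $\ox$ gives
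\begin{equation*}
\psi(x_k)+k\|x_k-c_k\|\leq\psi(\ox)+1/k.
\end{equation*}
As $\psi$ is bounded below on $K$, it follows that $x_k\to\ox$. The same inequality and lower semicontinuity then give $\psi(x_k)\to\psi(\ox)$. By (\ref{f2}), for large $k$,
\begin{equation*}
v_k:=k\,\frac{c_k-x_k}{\|c_k-x_k\|}\in\widehat\partial\psi(x_k).
\end{equation*}
Any cluster point of the unit vectors $v_k/k$ belongs to $\partial^\infty\psi(\ox)$. \h\medskip

\noindent{\bf Proof of Theorems \ref{main} and \ref{mainf}.} The zero vector is always a normal, so $0\in D^*\F(\ox,\oy)(0)$. If $\F$ has the Aubin property, this set has no other element by Proposition \ref{nec}. If $\F$ does not, the set contains a unit vector by Proposition \ref{suff}. This proves Theorem \ref{main}. Propositions \ref{necf} and \ref{sufff} together are Theorem \ref{mainf}. \h\medskip

The two assertions whose equivalence is stated in \cite[Theorem 2.5]{nl} are these theorems for closed graphs and for lower semicontinuous functions, in all dimensions. Each has now been proved outright, so that equivalence follows as well.

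Changing the exponent in (\ref{g}) yields the known quantitative form of the criterion \cite{m93,rw}. Let ${\rm lip}\,\F(\ox,\oy)$ be the infimum of the constants with which $\F$ has the Aubin property around $(\ox,\oy)$, where $\inf\emptyset=\infty$.

\begin{Theorem}\label{exact} Under the assumptions of Theorem {\rm\ref{main}},
\begin{equation*}
{\rm lip}\,\F(\ox,\oy)=\sup\{\|u\|\;|\;u\in D^*\F(\ox,\oy)(v),\ \|v\|\leq1\}.
\end{equation*}
\end{Theorem}
{\bf Proof.} Proposition \ref{nec} gives the inequality $\geq$. For the converse, let $0<\ell<{\rm lip}\,\F(\ox,\oy)$. Since (\ref{aubin}) fails for this $\ell$ on all neighborhoods, there are $a_k,c_k\to\ox$ and $b_k\to\oy$ with $b_k\in\F(a_k)$, $r_k:=\|a_k-c_k\|>0$, and $\F(c_k)\cap\B(b_k;\ell r_k)=\emptyset$. With $K$ as in the proof of Proposition \ref{suff}, let $(x_k,y_k)$ minimize over $K$ the function
\begin{equation*}
g_k(x,y):=\|x-c_k\|+r_k\left(\frac{\|y-b_k\|}{\ell r_k}\right)^{1+1/k}.
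\end{equation*}
For large $k$, comparison with $(a_k,b_k)$ gives $\|x_k-c_k\|\leq r_k$ and $\|y_k-b_k\|\leq\ell r_k$. Hence $(x_k,y_k)\to(\ox,\oy)$ and $x_k\neq c_k$. The second term of $g_k$ is differentiable everywhere. So by (\ref{f1}), for large $k$ the vector $(u_k,v_k):=-\nabla g_k(x_k,y_k)$ is a Fr\'echet normal to $\gph\F$ at $(x_k,y_k)$, and
\begin{equation*}
\|u_k\|=1,\qquad\|v_k\|=\frac{1+1/k}{\ell}\left(\frac{\|y_k-b_k\|}{\ell r_k}\right)^{1/k}\leq\frac{1+1/k}{\ell}.
\end{equation*}
A cluster point $(u,v)$ is a limiting normal with $\|u\|=1$ and $\|\ell v\|\leq1$. Since $\ell u\in D^*\F(\ox,\oy)(-\ell v)$, the supremum is at least $\ell$. \h

\section{Lipschitz Behavior of Minimal Time Functions}

Let $F\subseteq\R^n$ be nonempty, compact, and convex, and let $\G:\R^m\tto\R^n$ have closed graph. The \emph{minimal time function} with dynamics $F$ and moving target $\G$ is
\begin{equation*}
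\T(x,y):=\inf\{t\geq0\;|\;(y+tF)\cap\G(x)\neq\emptyset\}.
\end{equation*}
It vanishes on $\gph\G$. Since $F$ is compact, the set of triples $(x,y,t)$ with $t\geq0$ and $(y+tF)\cap\G(x)\neq\emptyset$ is closed. Hence the infimum is attained whenever it is finite, and $\T$ is lower semicontinuous. Put
\begin{equation*}
F^-:=\{v\;|\;\la v,f\ra\leq0\mbox{ for all }f\in F\},\qquad\sigma(v):=\max_{f\in F\cup\{0\}}\la v,f\ra.
\end{equation*}
The function $\sigma$ is continuous, nonnegative, and positively homogeneous, and its zero set is $F^-$.

The next result is \cite[Theorem 3.4]{nl}, except that the necessity part there assumes $0\in F$. We prove necessity by the test used in Proposition \ref{nec}. For sufficiency we follow \cite{nl}, and we verify directly the subgradient estimates that come from \cite{jh,mn,nl}.

\begin{Theorem} Let $(\ox,\oy)\in\gph\G$. Then $\T$ is Lipschitz continuous around $(\ox,\oy)$ if and only if
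\begin{equation}\label{cq}
[u\in D^*\G(\ox,\oy)(v),\ v\in F^-]\ \Rightarrow\ (u,v)=(0,0).
\end{equation}
\end{Theorem}
{\bf Proof.} Suppose that $\T$ has Lipschitz constant $\ell$ on an open neighborhood of $(\ox,\oy)$. Let $(u,-v)$ be a Fr\'echet normal to $\gph\G$ at a point $(x,y)$ of this neighborhood. For small $s>0$ we have $t_s:=\T(x+su,y-sv)\leq\ell s(\|u\|+\|v\|)$, and $(x+su,\,y-sv+t_sf_s)\in\gph\G$ for some $f_s\in F$. Testing the normal at this point gives $s(\|u\|^2+\|v\|^2)-t_s\la v,f_s\ra\leq{\rm o}(s)$. Therefore
\begin{equation*}
\|u\|^2+\|v\|^2\leq\ell(\|u\|+\|v\|)\,\sigma(v).
\end{equation*}
This inequality passes to limiting normals and implies (\ref{cq}).

For the converse, first let $(u,-v)\in\widehat\partial\T(x,y)$ at any point $(x,y)\in\dom\T$. Put $t:=\T(x,y)$ and choose $f\in F$ with $z:=y+tf\in\G(x)$. Then
\begin{align*}
\T(x',z'-tf)&\leq t&&\mbox{for all }(x',z')\in\gph\G,\\
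\T(x,y-sf')&\leq t+s&&\mbox{for all }f'\in F\mbox{ and }s>0,
\end{align*}
the latter because $tf+sf'\in(t+s)F$. Testing the subgradient at these two families of points gives, respectively,
\begin{equation}\label{est}
(u,-v)\in\widehat N((x,z);\gph\G)\quad\mbox{and}\quad\sigma(v)\leq1.
\end{equation}

Now suppose that $\T$ is not Lipschitz continuous around $(\ox,\oy)$. Proposition \ref{sufff} provides a nonzero limit $(u,-v)=\lim\lambda_k(u_k,-v_k)$, where $0\leq\lambda_k\to0$, $(u_k,-v_k)\in\widehat\partial\T(x_k,y_k)$, $(x_k,y_k)\to(\ox,\oy)$, and $\T(x_k,y_k)\to0$. The corresponding points $z_k\in\G(x_k)$ tend to $\oy$, since $F$ is bounded. Multiplying (\ref{est}) by $\lambda_k$ and passing to the limit, we get $u\in D^*\G(\ox,\oy)(v)$ and $\sigma(v)=0$. Thus (\ref{cq}) fails. \h

\end{document}
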